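# Simultaneous Inference for Mean Curves of Functional and Longitudinal Data: Exact Moment Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Gaussian approximation for the maximal deviation of the local linear mean estimator when the numbers of observations per curve are arbitrary and only $q>2$ moments exist. We work under standard smoothness and bias conditions, with a bandwidth that decays at most polynomially and, for the converse results, a kernel that is positive at zero. With population standard errors, we find a necessary and sufficient condition on the design and the bandwidth for the approximation to hold under every error law with $q$ moments. With sandwich standard errors and a polynomially large local sample size, this condition can be dropped for sparse and borderline designs, but it remains necessary for dense designs. Under our sufficient conditions, Rademacher multipliers give asymptotically exact critical values. Gaussian multipliers have a further threshold, whose exponent is a ratio of variance components and is sharp for balanced designs.

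*Key words and phrases:* Functional data analysis; Gaussian approximation; Heavy tails; Local linear smoothing; Multiplier bootstrap; Self-normalization; Simultaneous confidence bands.

## 1. Introduction

In a functional or longitudinal study, each of $n$ independent random curves is recorded with noise at finitely many times. We use the model
$$Y_{ij}=\mu(t_{ij})+\nu_i(t_{ij})+\varepsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n. \tag{1.1}$$
The $\nu_i$ are i.i.d. centered measurable processes on $\mathcal T=[0,1]$ with covariance function $\gamma$. The times $t_{ij}$ are i.i.d. with density $f$, and the errors $\varepsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma_\varepsilon^2$. The three families are independent and their laws are fixed. The counts $m_i\ge1$ are deterministic and may depend on $n$.

Simultaneous confidence bands (SCBs) for $\mu$ were first developed separately for dense data (Degras, 2011) and sparse data (Ma et al., 2012; Zheng et al., 2014). Lou and Wu (preprint SS-2022-0358), hereafter LW, obtained a Gaussian approximation for the local linear estimator that covers all sampling schemes. Cai and Hu (2024) gave a unified theory for series estimators.

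These approximations tie the smoothing parameter to the number $q$ of finite moments. Take a fixed common count $m_i=m$ and a polynomially small bandwidth $b$. LW require $q>3$ and
$$b\gg n^{2/q-1}(\log n)^{5-2/q},$$
and their bootstrap requires $q>4$. Imai (2026, Conditions 1 and 2), building on the sharp central limit theorem of Chernozhukov et al. (2026), treats general studentized empirical processes with $q\ge4$. In this example his conditions lower the logarithmic exponent to $3-2/q$ and leave the power of $n$ unchanged.

Our goal is to find out which of these restrictions are real. In the same example, and under the usual bias condition, our results read as follows for every $q>2$.

* With population standard errors, the approximation holds for all error laws with $q$ moments if $b\gtrsim n^{2/q-1}/\log n$. For kernels positive at zero, this is also necessary.
* With sandwich standard errors, the approximation and the bootstrap are valid as soon as $b\ge n^{-1+\delta}$ for some $\delta>0$. The range of bandwidths no longer depends on $q$.

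For general counts, Theorem 1 gives the exact criterion behind the first statement. Theorem 2 shows that the second statement extends to borderline designs but not to dense ones. Theorem 3 shows that in borderline designs the choice of multipliers matters.

Several of the mechanisms have precedents for high-dimensional vectors. That one large observation can destroy the Gaussian approximation of a maximum is known from Zhang and Wu (2017) and Kock and Preinerstorfer (2023). The moment-saving effect of self-normalization is classical (Jing et al., 2003). The closest analogue of Theorem 2 is due to Su and Zhao (2026). For i.i.d. vectors with pairwise correlations at most $1-a$, they show that self-normalization removes the polynomial restriction on the dimension when $a\log n\to\infty$, and does not when $a\log n$ is bounded. Their theorem does not cover our problem, since a kernel process has no correlation gap and unequal counts give non-identical summands. Wu et al. (2026, Proposition 3.4) give an example in which dominant observations inflate the Gaussian multiplier bootstrap. Theorem 3(iii) uses their mechanism, and Theorem 3(ii) identifies where it starts to operate.

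Our proofs rest on a feature of (1.1): the times of the large observations are independent of the process formed by the other observations. We can therefore apply the inequalities of Chernozhukov et al. (2016) a second time, on the small random set that the large observations affect.

Section 2 treats population standard errors. Section 3 treats estimated standard errors and the bootstrap. Section 4 evaluates the thresholds for three sampling schemes, Section 5 concludes, and Section 6 contains the proofs.

We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathbb I\{\cdot\}$ for an indicator. The Kolmogorov distance is $d_K(X,X')=\sup_x|\mathbb P(X\le x)-\mathbb P(X'\le x)|$. Positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

## 2. Theoretical properties

Throughout, $b=b_n$ is deterministic, $b\to0$, and $b\ge n^{-C_0}$ for some constant $C_0$. Put
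$$L=\log(1/b),\qquad \mathcal T_b=[b,1-b],\qquad V_\phi=\frac1n\sum_{i=1}^nm_i^{-\phi}.$$
Let $m_\diamond=m_{(1)}\le\dots\le m_{(n)}$ be the ordered counts.

### 2.1 Local linear smoothing

Let $K$ be a kernel, $K_b(x)=K(x/b)/b$ and $u_{ij}=u_{ij}(t)=(t_{ij}-t)/b$. Define
$$S_k(t)=\frac1n\sum_{i,j}\frac{K_b(t_{ij}-t)u_{ij}^k}{m_i},\qquad R_k(t)=\frac1n\sum_{i,j}\frac{K_b(t_{ij}-t)u_{ij}^kY_{ij}}{m_i}.$$
With $\rho=S_1/S_2$ and $\widetilde f_b=S_0-\rho S_1$, the estimator of Li and Hsing (2010) is
$$\widehat\mu_b(t)=\{R_0(t)-\rho(t)R_1(t)\}/\widetilde f_b(t). \tag{2.1}$$
A statistic that is undefined because of a zero denominator is given the value $+\infty$.

**Assumption 1.** The density $f$ is Lipschitz and strictly positive on $\mathcal T$.

**Assumption 2.** For some $q>2$, $\mathbb E\sup_t|\nu_1(t)|^q<\infty$ and $\mathbb E|\varepsilon_{11}|^q<\infty$.

**Assumption 3.** $K$ is a symmetric density, Lipschitz on $\mathbb R$, that vanishes outside $[-1,1]$.

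**Assumption 4.** $\sigma_\varepsilon^2>0$, $\inf_t\gamma(t,t)>0$, and $\gamma$ is Hölder continuous.

**Assumption 5.** $\mu\in C^2(\mathcal T)$.

**Remark 1.** These are the assumptions of LW, with $q>2$ in place of $q>3$.

### 2.2 Variance function

Write $e_{ij}=\nu_i(t_{ij})+\varepsilon_{ij}$ and
$$\eta_i(t)=\frac1{m_i}\sum_{j}K_b(t_{ij}-t)e_{ij},\qquad \sigma^2(t)=\frac1n\sum_i\mathbb E\eta_i(t)^2. \tag{2.2}$$
Uniformly in $t$, $\sigma^2(t)\asymp\vartheta^2:=1+V_1/b$; see Lemma 2. The normalized linear term and the normalized estimator are
$$\Pi(t)=\frac{\sum_i\eta_i(t)}{\sqrt n\,\sigma(t)},\qquad Z_b(t)=\frac{\widetilde f_b(t)\{\widehat\mu_b(t)-\mu(t)\}-b^2r(t)}{\sigma(t)/\sqrt n}, \tag{2.3}$$
where $r(t)=\frac12\mu''(t)f(t)\int u^2K(u)\,du$. Let $\mathcal G$ be a continuous centered Gaussian process with the covariance of $\Pi$, and put $M_J=\sup_{t\in J}|\mathcal G(t)|$.

### 2.3 Asymptotic distributions

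The criterion involves
$$D^2=nb^2+nbV_1L,\qquad \ell^2=\frac{b+V_1L}{b+V_1},\qquad U=\max_{1\le i\le n}\frac{i}{m_{(i)}^{q-1}},\qquad \Lambda=\frac{U}{D^q}. \tag{2.4}$$
The Gaussian supremum is of order $\ell\in[1,\sqrt L]$. An error of size $m_iD$ on subject $i$ moves the statistic by an amount of this order, and $\Lambda$ controls the expected number of such errors.

Let $\mathcal E_q$ be the set of centered laws with variance $\sigma_\varepsilon^2$ and finite $q$th moment. The process $\mathcal G$ is the same for all error laws in $\mathcal E_q$.

**Theorem 1.** *Let Assumptions 1–4 hold, and consider the condition*
$$m_\diamond D\to\infty\quad\text{and}\quad\Lambda=O(1). \tag{2.5}$$

(i) *Under (2.5), for every error law in $\mathcal E_q$,*
$$d_K\Big(\sup_{\mathcal T}|\Pi|,\,M_{\mathcal T}\Big)\to0. \tag{2.6}$$
*If also Assumption 5 holds and*
$$nb^4\ell^2/\vartheta^2=O(1), \tag{2.7}$$
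*then*
$$d_K\Big(\sup_{\mathcal T_b}|Z_b|,\,M_{\mathcal T_b}\Big)\to0. \tag{2.8}$$

(ii) *Suppose that $K(0)>0$ and (2.5) fails. Then there is a symmetric law in $\mathcal E_q$, not depending on $n$, for which (2.6) fails and, under Assumption 5, so does (2.8).*

**Remark 2.** The last term in condition (2.8) of LW forces $nV_{q-1}/(b\sqrt n\,\vartheta)^q\to0$. Since $U\le nV_{q-1}$, $D\ge b\sqrt n\,\vartheta$ and $(m_\diamond D)^{-q}\le\Lambda$, this implies (2.5). Their Theorem 2 also assumes $nb/\log^3n\to\infty$, which implies our standing restriction on $b$, and a bias condition that implies (2.7). Thus Theorem 1 contains their Theorem 2, and it contains their Theorem 1 for $b\ge n^{-C_0}$. The other two terms in their condition are not needed.

**Remark 3.** If $m_i=m$ for all $i$, then (2.5) is equivalent to
$$\liminf_{n\to\infty}\,(nm)^{1-2/q}\,b\,(mb+L)>0.$$
The sufficient condition (2.10) of LW is $(nm)^{1-2/q}b(mb\vee1)/(\log n)^{5-2/q}\to\infty$.

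## 3. Implementation

### 3.1 Estimation of variance function

Let $\widehat\sigma^2(t)=n^{-1}\sum_i\widehat\eta_i(t)^2$, and let $\widehat Z_b$ be $Z_b$ with $\widehat\sigma$ in place of $\sigma$. We allow two choices of scores. The first is that of LW,
$$\widehat\eta_i(t)=\frac1{m_i}\sum_jK_b(t_{ij}-t)\{Y_{ij}-\widehat\mu_b(t_{ij})\}. \tag{3.1}$$
The second is a subject-level sandwich form, which uses the actual weights in (2.1):
$$\widehat\eta_i(t)=\frac1{m_i}\sum_jK_b(t_{ij}-t)\{1-\rho(t)u_{ij}\}\{Y_{ij}-\widehat\mu_b(t)\}. \tag{3.2}$$

**Assumption 6.** Condition (2.7) holds and, for some $\delta>0$,
$$m_\diamond D\to\infty\quad\text{and}\quad\Lambda=O(b^{\delta-1}). \tag{3.3}$$
If the scores (3.1) are used, then in addition
$$U^{1/q}=O(nb^{1+\delta}). \tag{3.4}$$

**Remark 4.** Condition (2.5) implies (3.3) and, by Lemma 1, also (3.4). If $m_i=m$, then $b\Lambda\le(nmb)^{1-q/2}$. Hence (3.3) holds for every $q>2$ once $nmb\ge n^{c}$ for some $c>0$. In this case (3.4) reads $b^{1+\delta}\gtrsim(nm)^{1/q-1}$.

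**Theorem 2.** *Let Assumptions 1–6 hold.*

(i) *Suppose that*
$$\Lambda\text{ is bounded along every subsequence on which }V_1L/b\text{ is bounded}. \tag{3.5}$$
*This is automatic if $V_1L/b\to\infty$. Then, for every error law in $\mathcal E_q$,*
$$d_K\Big(\sup_{\mathcal T_b}|\widehat Z_b|,\,M_{\mathcal T_b}\Big)\to0. \tag{3.6}$$

(ii) *Suppose that $V_1L/b\to0$ and $K(0)>0$. Then (3.6) holds for every error law in $\mathcal E_q$ if and only if $\Lambda=O(1)$.*

**Remark 5.** Part (i) covers cases in which (2.8) is false. It therefore cannot be obtained by the usual route of proving (2.8) and then showing that $\widehat\sigma/\sigma$ is uniformly close to one.

### 3.2 Multiplier bootstrap

Let $z_1,\dots,z_n$ be i.i.d., independent of the data, and either standard normal or Rademacher (uniform on $\{-1,1\}$). Both choices are in use for functional data; see Telschow and Schwartzman (2022). Put
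$$\widehat G(t)=\frac{\sum_iz_i\widehat\eta_i(t)}{\sqrt n\,\widehat\sigma(t)}.$$
Write $\mathbb P_z$ for probability given the data, and $\widehat Q_{1-\alpha}$ for the conditional $(1-\alpha)$ quantile of $\sup_{\mathcal T_b}|\widehat G|$. With $\lambda_K=\int K^2$, define
$$\varpi=\max_{t\in\mathcal T}\frac{\lambda_KV_1\{\gamma(t,t)+\sigma_\varepsilon^2\}}{\lambda_KV_1\{\gamma(t,t)+\sigma_\varepsilon^2\}+b(1-V_1)f(t)\gamma(t,t)}. \tag{3.7}$$
Asymptotically, this is the largest share of the interior variance that is due to discrete, noisy sampling.

**Theorem 3.** *Let Assumptions 1–6 hold and let $\alpha\in(0,1)$.*

(i) *For Rademacher multipliers, (3.5) implies*
$$\sup_x\Big|\mathbb P_z\Big(\sup_{\mathcal T_b}|\widehat G|\le x\Big)-\mathbb P\Big(\sup_{\mathcal T_b}|\widehat Z_b|\le x\Big)\Big|=o_{\mathbb P}(1),\qquad \mathbb P\Big(\sup_{\mathcal T_b}|\widehat Z_b|\le\widehat Q_{1-\alpha}\Big)\to1-\alpha. \tag{3.8}$$

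(ii) *For Gaussian multipliers, (3.8) holds if $\Lambda=O(b^{-(1-\kappa)\varpi})$ for some $\kappa\in(0,1)$.*

(iii) *Suppose that $m_i=m$, $nb\ge1$, $K(0)>0$, $V_1L/b\to\infty$, and $\Lambda\ge b^{-(1+\kappa)\varpi}$ for some $\kappa>0$. Then there is a symmetric law in $\mathcal E_q$ for which, with Gaussian multipliers, the coverage probability in (3.8) tends to one along a subsequence.*

**Remark 6.** If the left side of (2.7) tends to zero, the proofs remain valid with $b^2r$ omitted from $\widehat Z_b$. Under (i) or (ii),
$$\widehat\mu_b(t)\pm\frac{\widehat Q_{1-\alpha}\,\widehat\sigma(t)}{\sqrt n\,\widetilde f_b(t)},\qquad t\in\mathcal T_b,$$
is then an asymptotically exact SCB. By Remarks 2 and 4, Theorems 2 and 3 contain Corollary 2 and Theorem 4 of LW.

## 4. Three sampling schemes

Let $m_i=m$, $K(0)>0$ and $b=n^{-h}$ with $1/4<h<1$, and use the scores (3.2). Assumption 6 then holds for all $q>2$, and $\Lambda=nm\{nmb(mb+L)\}^{-q/2}$. Table 1 lists the values of $q$ for which Theorems 1–3 give validity. There $\varpi_0=\lim\varpi\in(0,1)$ in the borderline case, and $q_g=2+2(h-g)/(1+2g)$.

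| Design | $Z_b$ | $\widehat Z_b$ and Rademacher bootstrap | Gaussian bootstrap |
|---|---|---|---|
| Sparse: $m$ fixed | $q\ge2/(1-h)$ | $q>2$ | $q>2$ |
| Borderline: $mb\to c\in(0,\infty)$ | $q\ge2+2h$ | $q>2$ | $q>2+2h(1-\varpi_0)$ |
| Dense: $mb\asymp n^g$, $0<g<h$ | $q\ge q_g$ | $q\ge q_g$ | $q\ge q_g$ |

Table 1: Moment requirements under three sampling schemes.

The entries for $Z_b$ are necessary, as is the dense entry for $\widehat Z_b$. The borderline threshold for the Gaussian bootstrap cannot be lowered. In particular, when $2<q<q_g$, taking more observations on each curve can destroy the Gaussian approximation of the studentized statistic.

## 5. Conclusions

For bandwidths that decay at most polynomially, condition (2.5) settles when the unified Gaussian approximation holds under $q$ moments. Under Assumption 6, studentization removes this restriction when $V_1L/b\to\infty$. Rademacher multipliers retain the whole gain, while Gaussian multipliers may lose part of it.

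We have not studied convergence rates, data-driven bandwidths, or the case in which $b\Lambda$ decays more slowly than every power of $b$. We also do not claim that (3.5) is necessary when $V_1L/b$ has a finite positive limit.

## 6. Supplementary material: proofs

We take $n$ large, and write "whp" for "with probability tending to one". Stochastic bounds on processes are uniform in $t$. A bound containing $b^{-\epsilon}$ holds for every fixed $\epsilon>0$. The symbol $I$ denotes $\mathcal T$ or $\mathcal T_b$. Put
$$s=b\sqrt n\,\vartheta=\frac D\ell,\qquad\theta=\frac s{nb},\qquad a^2=\frac{V_1}{b+V_1},\qquad v(t)=\frac{\sigma(t)}\vartheta,\qquad A=\sqrt{2\varpi L},$$
$$\omega=\frac{bU}{s^q}+n^{1-q/2},\qquad \xi_i(t)=\frac1{m_is}\sum_jK(u_{ij})e_{ij}.$$
Then $\Pi=\sum_i\xi_i/v$, $s^2=nb^2+nbV_1$ and $\ell^2=1-a^2+a^2L$. In particular, $\ell$ is bounded exactly when $V_1L/b$ is bounded. By passing to subsequences, we may always assume that either $\ell=O(1)$ or $\ell\to\infty$.

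### 6.1 Tools and preliminary lemmas

Besides the inequalities of Rosenthal and Khintchine, we use four facts.

**(T1)** Let $p\ge2$. Let $Y$ be a continuous process with $\|Y(t)\|_p\le C_1$ and $\|Y(t)-Y(t')\|_p\le C_1|t-t'|/b$ for $|t-t'|\le b$. By dyadic chaining, its oscillation on an interval of length $h\le b$ has $L^p$ norm at most $CC_1h/b$. Summing over intervals gives, for any interval $J\subset\mathcal T$,
$$\Big\|\sup_J|Y|\Big\|_p\le CC_1(1+|J|/b)^{1/p},\qquad\Big\|\sup_{|t-t'|\le b^3}|Y(t)-Y(t')|\Big\|_2\le CC_1b^{1/2}.$$

**(T2)** Let $M$ be the supremum of the absolute value of a continuous centered Gaussian process on a compact set, with variances at most $\sigma_0^2$. By Gaussian concentration, $M-\mathbb EM$ is sub-Gaussian with parameter $\sigma_0$. Hence any $N$ such suprema satisfy $\mathbb E\max_kM_k\le\max_k\mathbb EM_k+\sigma_0\sqrt{2\log N}$.

**(T3)** If all variances in (T2) equal one, then $\sup_x\mathbb P(|M-x|\le h)\le4h(1+\mathbb EM)$ for $h>0$ (Chernozhukov et al., 2014, Corollary 2.1).

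**(T4)** Let $x_1,\dots,x_n$ be independent centered vectors in $\mathbb R^d$, $d\ge2$, with finite third moments. Let $x_i'$ be centered Gaussian with the covariance of $x_i$. Let $g$ be a centered Gaussian vector whose covariance differs entrywise from that of $\sum_ix_i$ by at most $\Delta$. For $h>0$, put $\phi(x)=|x|_\infty^3\mathbb I\{|x|_\infty>h/\log d\}$. Then, for every Borel set $E$ with $Ch$-enlargement $E^{Ch}$,
$$\mathbb P\Big(\max_k\sum_ix_{ik}\in E\Big)\le\mathbb P\big(\max_kg_k\in E^{Ch}\big)+\frac{C\sqrt{\Delta\log d}}h+\frac{C\log^2d}{h^3}\Big[\max_k\sum_i\mathbb E|x_{ik}|^3+\sum_i\mathbb E\{\phi(x_i)+\phi(x_i')\}\Big],$$
where $C$ is universal (Chernozhukov et al., 2016, Theorems 3.1 and 3.2).

**Lemma 1.** *For a random variable $\Xi\ge0$, $x>0$ and $k\in\{0,1,2\}$,*
$$\sum_im_i^{1-k}\,\mathbb E[\Xi^k\mathbb I\{\Xi>xm_i\}]\le CUx^{k-q}\,\mathbb E[\Xi^q\mathbb I\{\Xi>xm_\diamond\}]. \tag{6.1}$$
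*Moreover $\theta^{q-2}\le C\omega$. Under (3.3), $\omega+\theta=O(b^c)$, and (2.5) implies (3.4).*

*Proof.* Let $N=\#\{i:m_i<y\}$, which is zero if $y\le m_\diamond$. The definition of $U$ gives $N\le Uy^{q-1}$ and $m_{(i)}^{-1}\le(U/i)^{1/(q-1)}$. Since $q>2$,
$$\sum_{i\le N}m_{(i)}\le Uy^q,\qquad\sum_{i\le N}m_{(i)}^{-1}\le CU^{1/(q-1)}N^{(q-2)/(q-1)}\le CUy^{q-2}.$$
Taking $y=\Xi/x$ proves (6.1).

The same summation gives $V_1\le C(U/n)^{1/(q-1)}$. If $V_1\le b$, then $\theta^2\le2/n$. Otherwise $\theta^2\le2V_1/(nb)$, and $U/n\le\omega\theta^q(nb)^{q-1}$ yields $\theta^{2(q-1)}\le C\omega\theta^q$. In both cases $\theta^{q-2}\le C\omega$. The last claims follow from $\omega=b\Lambda\ell^q+n^{1-q/2}$, $b\ge n^{-C_0}$ and $U^{1/q}=\Lambda^{1/q}nb\theta\ell$. ∎

**Lemma 2.** *Under Assumptions 1–4:*

(a) *$c\le v\le C$ and $|v(t)-v(t')|\le C|t-t'|/b$.*

(b) *Uniformly over unions $J\subset\mathcal T_b$ of $N$ closed intervals of length at most $2b$, $\mathbb EM_J\le\{1+o(1)\}\sqrt{2\varpi\log N}+C$. Also $\mathbb EM_{\mathcal T}\le C\ell$ and $A\le C\ell$.*

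(c) *If $\ell\to\infty$, then $A\asymp\ell$ and $M_I/A\to1$ in probability.*

(d) *If $V_1L/b\to0$, then $\liminf\mathbb P(M_I\le1/2)>0$.*

*Proof.* Put $g(x)=f(x)\{\gamma(x,x)+\sigma_\varepsilon^2\}$ and $\bar a^2=b(1-V_1)/(b+V_1)$, so that $1-b\le a^2+\bar a^2\le1$. Separating the terms $j=j'$ and $j\ne j'$ in the covariance of $\sum_i\xi_i$ shows that we may take $v\mathcal G=G_1+G_2$, where
$$G_1(t)=a\sqrt b\int_0^1K_b(x-t)\sqrt{g(x)}\,dW(x),\qquad G_2(t)=\bar a\int_0^1K_b(x-t)f(x)\mathcal G_\gamma(x)\,dx.$$
Here $W$ is a Brownian motion and $\mathcal G_\gamma$ is an independent centered Gaussian process with covariance $\gamma$. By Assumption 4, $\mathcal G_\gamma$ has a continuous version. Clearly $\sup|G_2|\le C\sup|\mathcal G_\gamma|$.

At least half of the kernel mass lies in $\mathcal T$, and $\gamma$ is bounded away from zero near the diagonal. Thus $\operatorname{var}G_1\asymp a^2$ and $\operatorname{var}G_2\asymp\bar a^2$. The $L^2$ increments of $G_1$ and $G_2$ are at most $Ca|t-t'|/b$ and $C|t-t'|/b$, respectively. This proves (a).

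Uniformly on $\mathcal T_b$,
$$\frac{\operatorname{var}G_1(t)}{v(t)^2}\sim\varpi(t):=\frac{a^2\lambda_Kg(t)}{a^2\lambda_Kg(t)+\bar a^2f(t)^2\gamma(t,t)},$$
and $\max_t\varpi(t)=\varpi\asymp a^2$. By (T1), $\mathbb E\sup|G_1/v|\le Ca$ on each interval of length $2b$. Now (T2) gives (b), since the two boundary strips contribute $O(1)$.

The functions $\varpi(\cdot)/a^2$ are equicontinuous and bounded away from zero. So, for fixed $\epsilon>0$, $\varpi(t)\ge(1-\epsilon)\varpi$ on a subinterval of $\mathcal T_b$ whose length is bounded below. It contains at least $c/b$ points spaced $2b$ apart, and the values of $G_1$ at these points are independent. The maximum of $|G_1/v|$ over them is at least $\{\sqrt{1-\epsilon}-o_{\mathbb P}(1)\}A$. Together with (b), (T2) and $\sup|G_2|=O_{\mathbb P}(1)$, this proves (c).

In case (d), $\mathbb E\sup|G_1|\le Ca\sqrt L\to0$. A centered Gaussian measure on $C(\mathcal T)$ gives positive mass to every ball around zero, so (d) follows. ∎

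### 6.2 Separating the large observations

In Sections 6.2–6.4 we assume (3.3). Fix $\beta\in(0,1)$ so small that $\tau=b^\beta$ satisfies $\omega=O(\tau^{2q})$. Define
$$F_i=1+\sup_t|\nu_i(t)|,\qquad\Xi_{ij}=F_i+|\varepsilon_{ij}|,\qquad w_{ij}=\frac{\Xi_{ij}}{m_is},\qquad\chi_{ij}=\mathbb I\{w_{ij}\le\tau,\ F_i\le\tau\sqrt n\}.$$
Call observation $(i,j)$ *flagged* if $\chi_{ij}=0$. Split $\xi_i=\xi_i^\circ+\xi_i^\bullet$ into the sums over unflagged and flagged observations.

The vector $z$ denotes either $\mathbf 1=(1,\dots,1)$ or one of the two multiplier vectors. Let $w^*=\max_{i,j}(1+|z_i|)w_{ij}$. Applying (6.1) with $k=0$ to $(1+|z_1|)\Xi_{11}$ gives
$$w^*=O_{\mathbb P}(U^{1/q}/s),\qquad\text{and}\qquad w^*=o_{\mathbb P}(\ell)\ \text{ under (2.5)}. \tag{6.2}$$

The flags do not depend on the times. We may therefore generate the times as follows, without changing the joint law. Take two independent i.i.d. families $(\tilde t_{ij})$ and $(T_k)_{k\ge1}$ with density $f$, independent of $(\nu,\varepsilon,z)$. An unflagged observation receives the time $\tilde t_{ij}$. The flagged observations receive $T_1,T_2,\dots$ in lexicographic order. Then $\xi^\circ=(\xi_i^\circ)_{i\le n}$ is independent of the set
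$$B=\bigcup_{k\le N_0}[T_k-b,T_k+b],\qquad N_0=\lceil\tau/b\rceil.$$
Let $\mathcal F$ be generated by all variables except $z$. For functions of the data and $z$, conditioning on $\mathcal F$ is the same as conditioning on the data.

Let $\Gamma\subset\mathcal T$ be a grid of mesh at most $b^3$ with $O(b^{-3})$ points, and put
$$H_i(t)=\sum_jw_{ij}\chi_{ij}\mathbb I\{|t_{ij}-t|\le3b\}.$$
For $t,t'$ within $2b$ of $t_0$,
$$|\xi_i^\circ(t)|\le CH_i(t_0),\qquad|\xi_i^\circ(t)-\xi_i^\circ(t')|\le CH_i(t_0)|t-t'|/b. \tag{6.3}$$

**Lemma 3.** *For every $p\ge2$, uniformly in $t$,*
$$\sum_i\mathbb EH_i(t)^p\le C_p\tau^{p-2},\qquad\sum_i\mathbb E|\xi_i^\bullet(t)|+\sum_i\mathbb E\xi_i^\bullet(t)^2\le C\tau^2. \tag{6.4}$$
*There are a constant $k_0$ and events $\Omega\in\mathcal F$ with $\mathbb P(\Omega)\to1$ on which the following hold.*

(a) *For $t,t'\in\Gamma$, we have $\max_iH_i(t)\le\tau^{1/2}$, $\sum_iH_i(t)^2\le C$ and*
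$$|\langle\xi^\circ(t),\xi^\circ(t')\rangle-\mathbb E\langle\xi(t),\xi(t')\rangle|\le2\tau^{1/2}.$$

(b) *At most $N_0$ observations are flagged, $B\subset\mathcal T_b$, and no interval of length $6b$ contains more than $k_0$ of $T_1,\dots,T_{N_0}$.*

*Proof.* Given $\nu_i$, the summands of $H_i(t)$ are independent and lie in $[0,\tau]$. Since $s\ge b\sqrt n$, their conditional means add up to at most $CF_in^{-1/2}\mathbb I\{F_i\le\tau\sqrt n\}$. Rosenthal's inequality for nonnegative variables gives
$$\sum_i\mathbb EH_i(t)^p\le C_p\tau^{p-2}\Big(\mathbb EF_1^2+b\sum_{i,j}\mathbb Ew_{ij}^2\Big)\le C_p\tau^{p-2},$$
where we used $nbV_1\le s^2$.

Put $w_{ij}^\bullet=w_{ij}(1-\chi_{ij})$. A flagged observation has $\Xi_{ij}>\tau sm_i$ or $\Xi_{ij}>\tau\sqrt n$. So (6.1) gives, for $k=1,2$,
$$b\sum_{i,j}\mathbb E(w_{ij}^\bullet)^k\le CbUs^{-q}\tau^{k-q}+C(\tau\sqrt n)^{k-q}\,bs^{-k}\sum_im_i^{1-k}\le C\omega\tau^{k-q}.$$
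The case $k=1$ bounds $\sum_i\mathbb E|\xi_i^\bullet(t)|$. Next,
$$\mathbb E\xi_i^\bullet(t)^2\le C(m_ib+m_i^2b^2)\,\mathbb E(w_{i1}^\bullet)^2.$$
Subjects with $m_ib\le1$ are covered by the case $k=2$. If $m_ib>1$, then $m_is\ge\sqrt n$, so $m_i^2b^2(w_{i1}^\bullet)^2\le n^{-1}\Xi_{i1}^2\mathbb I\{\Xi_{i1}>\tau\sqrt n\}$. These subjects contribute at most $C(\tau\sqrt n)^{2-q}\le C\omega\tau^{2-q}$. This proves (6.4).

By (6.4) and Cauchy–Schwarz, $\mathbb E\langle\xi^\circ(t),\xi^\circ(t')\rangle$ is within $C\tau$ of $\mathbb E\langle\xi(t),\xi(t')\rangle$. By Rosenthal's inequality, the centered versions of $\langle\xi^\circ(t),\xi^\circ(t')\rangle$ and $\sum_iH_i(t)^2$ have $L^p$ norm at most $C_p\tau$. Also $\mathbb P\{\max_iH_i(t)>\tau^{1/2}\}\le C_p\tau^{p/2-2}$. A union bound over $\Gamma^2$, with $p$ large, gives (a).

We have $\mathbb P(\max_iF_i>\tau\sqrt n)\le C\omega\tau^{-q}\to0$. By (6.1), the expected number of pairs with $w_{ij}>\tau$ is at most $C\omega\tau^{-q}/b=o(N_0)$. Further, $\mathbb P(B\not\subset\mathcal T_b)\le CN_0b\to0$. Finally, every interval of length $6b$ that meets $\mathcal T$ lies in one of $O(1/b)$ fixed intervals of length $7b$. So the last property in (b) fails with probability at most $Cb^{-1}(CN_0b)^{k_0}$, which tends to zero if $k_0>1/\beta$. ∎

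On $\Omega$, (6.3) and Lemma 2(a) give, for all $t,t'\in\mathcal T$,
$$\max_i|\xi_i^\circ(t)|+\big||\xi^\circ(t)|_2-v(t)\big|\le C\tau^{1/2},\qquad|\xi^\circ(t)-\xi^\circ(t')|_2\le C|t-t'|/b. \tag{6.5}$$

Put $Y^z(t)=\langle z,\xi^\circ(t)\rangle/v(t)$. In the next lemma, "law" means the unconditional law if $z=\mathbf 1$, and the law given $\mathcal F$ otherwise.

**Lemma 4.** (a) *$\sup_{\mathcal T}|Y^z|=O_{\mathbb P}(\ell)$. If $\ell\to\infty$, then*
$$\sup_I|Y^z|=\{1+o_{\mathbb P}(1)\}A,\qquad\sup_B|Y^z|\le\{\sqrt{1-\beta}+o_{\mathbb P}(1)\}A. \tag{6.6}$$

(b) *Let $Q$ be a process on $I$ with $\sup_{I\setminus B}|Q-Y^z|=o_{\mathbb P}(1/\ell)$. Suppose that one of the following holds:*

* *$\ell=O(1)$ and $\sup_B|Q-Y^z|=o_{\mathbb P}(1)$;*
* *$\ell\to\infty$ and $\sup_B|Q|\le(1-c)A$ whp.*

*Then the Kolmogorov distance between the law of $\sup_I|Q|$ and that of $M_I$ tends to zero, in probability in the conditional case. This remains true if a term $o_{\mathbb P}(1/\ell)$ is added to $\sup_I|Q|$.*

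*Proof.* We claim that the Prokhorov distance between the laws of $\sup_J|Y^z|$ and $M_J$ is $O(b^c)$, uniformly over nonempty closed sets $J\subset\mathcal T$. In the conditional case the claim is made on $\Omega$.

By (6.4), $|\mathbb EY^{\mathbf 1}|\le C\tau^2$. By (6.3)–(6.5) and Lemma 2, (T1) applies with $p=2$ and $C_1=C$ to the centered process $Y^z$ and to $\mathcal G$. So we may center $Y^z$ and replace each point of $J$ by a nearest grid point $t_k$, at a cost $O(b^c)$.

Apply (T4) to the coordinates $x_{ik}=\pm z_i\xi_i^\circ(t_k)/v(t_k)$, centered if $z=\mathbf 1$, with $g_k=\pm\mathcal G(t_k)$. Lemma 3 and its proof give
$$d\le Cb^{-3},\qquad\Delta\le C\tau^{1/2},\qquad\max_k\sum_i\mathbb E(|x_{ik}|^p+|x_{ik}'|^p)\le C_p\tau^{(p-2)/2}.$$
Take $h=\tau^{1/8}$ and use $\phi(x)\le(h^{-1}\log d)^{p-3}\sum_k|x_k|^p$ for $p\ge3$. The error in (T4) is at most
$$C\tau^{1/8}L^2+C_pL^{p-1}b^{-3}\tau^{3p/8-1},$$
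which is $O(b^c)$ for large $p$. This proves the claim.

The claim may be applied to $J=B$ when $B\subset\mathcal T_b$. For $z=\mathbf 1$, condition on $(T_k)$, which is independent of $\xi^\circ$. For multipliers, $B$ is $\mathcal F$-measurable. Since $\log N_0=(1-\beta)L+o(1)$, part (a) follows from Lemma 2 and (T2).

In (b) we have $\sup_I|Q|=\sup_I|Y^z|+o_{\mathbb P}(1/\ell)$. This is immediate in the first case. In the second, (6.6) shows that whp neither supremum changes when $B$ is removed from $I$. By Markov's inequality, a term that is $o_{\mathbb P}(1/\ell)$ is also conditionally so, in probability. The conclusion follows from the claim, (T3) and $\mathbb EM_I\le C\ell$. ∎

### 6.3 Proof of Theorem 1(i)

On $\Omega$, the difference $\Pi-Y^{\mathbf 1}=\sum_i\xi_i^\bullet/v$ vanishes off $B$. On $B$ it is at most $Cw^*$ in absolute value, which is $o_{\mathbb P}(\ell)$ by (6.2). Lemma 4 gives (2.6).

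For (2.8) we need an expansion that will be used again. Define $\psi,\psi^\circ,\psi^\bullet$ like $\xi,\xi^\circ,\xi^\bullet$, with $uK(u)$ in place of $K(u)$. Put
$$\zeta=\xi^\bullet-\rho\psi^\bullet,\qquad y=\xi^\circ+\zeta.$$

**Lemma 5.** *Let Assumptions 1–5, (2.7) and (3.3) hold. On $\mathcal T_b$,*
$$\rho=O_{\mathbb P}(b+\theta b^{-\epsilon}),\qquad\widetilde f_b=f+o_{\mathbb P}(1),\qquad vZ_b=\langle\mathbf 1,y\rangle+o_{\mathbb P}(1/\ell).$$
*Moreover, $\sup_{\mathcal T}|\widehat\mu_b-\mu|=O_{\mathbb P}\{b^c+U^{1/q}/(nb)\}$.*

*Proof.* We have $S_k/\theta=\sum_{i,j}K(u_{ij})u_{ij}^k/(m_is)$. The summands are independent, are bounded by $C/(m_\diamond s)\le C\ell$, and have total variance at most $C$. Their increments, divided by $|t-t'|/b$, satisfy the same bounds. Rosenthal's inequality and (T1) with large $p$ give $S_k-\mathbb ES_k=O_{\mathbb P}(\theta b^{-\epsilon})$ on $\mathcal T$.

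Here $\mathbb ES_k(t)=\int u^kK(u)f(t+bu)\,du$, with $f=0$ off $\mathcal T$. On $\mathcal T_b$ this equals $f(t)\int u^kK+O(b)$, which proves the first two claims. On all of $\mathcal T$, the smallest eigenvalue of $(S_{k+l})_{k,l=0,1}$ is bounded away from zero whp.

For $k=0,1$, let $R_k^*=R_k-\mu S_k-b\mu'S_{k+1}$. Then $\widetilde f_b(\widehat\mu_b-\mu)=R_0^*-\rho R_1^*$, and Taylor's formula gives, on $\mathcal T$,
$$R_0^*=\theta\langle\mathbf 1,\xi\rangle+\tfrac12b^2\mu''S_2+o_{\mathbb P}(b^2),\qquad R_1^*=\theta\langle\mathbf 1,\psi\rangle+O_{\mathbb P}(b^2).$$
The bounds (6.3) and (6.4) also hold for $\psi$. So Rosenthal's inequality and (T1) give $\langle\mathbf 1,\psi^\circ\rangle=O_{\mathbb P}(b^{-\epsilon})$. Since $\sigma/\sqrt n=\theta v$, on $\mathcal T_b$ we obtain
$$vZ_b=\langle\mathbf 1,y\rangle-\rho\langle\mathbf 1,\psi^\circ\rangle+o_{\mathbb P}(b^2/\theta).$$
The middle term is $O_{\mathbb P}(b^c)$, and (2.7) says that $b^2/\theta=O(1/\ell)$.

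Finally, whp on $\mathcal T$,
$$|\widehat\mu_b-\mu|\le C(|R_0^*|+|R_1^*|)\le C\theta w^*+O_{\mathbb P}(\theta b^{-\epsilon}+b^2),$$
and (6.2) completes the proof. ∎

From now on we work on the part of $\Omega$ where $\rho$ is defined and $|\rho|\le1$ on $\mathcal T_b$. There $\zeta$ vanishes off $B$, and
$$|\zeta|_2+|\langle z,\zeta\rangle|\le Cw^*. \tag{6.7}$$
Under (2.5), Lemma 4 applies to $Q=\langle\mathbf 1,y\rangle/v$ exactly as it did to $\Pi$. With Lemma 5, this proves (2.8). ∎

### 6.4 Proofs of Theorem 2(i) and Theorem 3(i), (ii)

Put $Q^z=\langle z,y\rangle/|y|_2$ on $\mathcal T_b$. Let $\mathcal I(t)$ be the set of subjects with a flagged time within $b$ of $t$. It has at most $k_0$ elements and contains the support of $\zeta(t)$. Dropping these coordinates and using (6.5) gives
$$|y|_2\ge(1-C\tau^{1/2})v,\qquad|\zeta|_2\le|y|_2+|\xi^\circ|_2\le3|y|_2.$$
Therefore
$$|Q^z|\le(1+C\tau^{1/2})|Y^z|+\frac{|\langle z,\zeta\rangle|}{|y|_2},\qquad\frac{|\langle z,\zeta(t)\rangle|}{|y(t)|_2}\le3\sum_{i\in\mathcal I(t)}|z_i|. \tag{6.8}$$
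In particular $Q^{\mathbf 1}=O_{\mathbb P}(\ell)$. Off $B$ we have $y=\xi^\circ$, and so $Q^z-Y^z=O_{\mathbb P}(b^c)$ there.

**Lemma 6.** *Under Assumptions 1–6, on $\mathcal T_b$,*
$$\widehat Z_b=Q^{\mathbf 1}+o_{\mathbb P}(1/\ell),\qquad\widehat G=\{1+O_{\mathbb P}(b^c)\}Q^z+O_{\mathbb P}(b^c).$$

*Proof.* Here $z$ is a multiplier vector. Put $\widehat\xi=b\widehat\eta/s$, so that $\widehat Z_b=vZ_b/|\widehat\xi|_2$ and $\widehat G=\langle z,\widehat\xi\rangle/|\widehat\xi|_2$. By Lemma 5, it suffices to show that
$$|\widehat\xi-y|_2+|\langle z,\widehat\xi-y\rangle|=O_{\mathbb P}(b^c)\,|y|_2. \tag{6.9}$$

Call an $\mathcal F$-measurable array $x_i(t)=\sum_j\varphi_{ij}(t)$ *regular* if $\varphi_{ij}(t)=0$ for $|t-t_{ij}|\ge b$ and
$$\sup|\varphi_{ij}|+b\operatorname{Lip}(\varphi_{ij})\le C\{w_{ij}\chi_{ij}+1/(m_is)\}.$$
Bound $1/(m_is)$ by $w_{ij}$ for unflagged observations and by $\ell$ for flagged ones. Lemma 3 then gives $|x(t)|_2\le C\ell$ and $|x(t)-x(t')|_2\le C\ell|t-t'|/b$. By Khintchine's inequality, or its Gaussian analogue, and (T1), a regular array satisfies $|x|_2+|\langle z,x\rangle|=O_{\mathbb P}(b^{-\epsilon})$.

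For the scores (3.2), write
$$Y_{ij}-\widehat\mu_b(t)=e_{ij}+b\cdot\frac{\mu(t_{ij})-\mu(t)}b-\{\widehat\mu_b(t)-\mu(t)\}.$$
The first term contributes $\xi-\rho\psi=y-\rho\psi^\circ$ to $\widehat\xi$. Thus $\widehat\xi-y$ is a combination of five regular arrays. Up to sign, the coefficients are $\rho$, $b$, $b\rho$, $\widehat\mu_b-\mu$ and $\rho(\widehat\mu_b-\mu)$. By Lemma 5, whp,
$$|\widehat\mu_b-\mu|\le C(\theta|Q^{\mathbf 1}|\,|y|_2+\theta+b^2)=O_{\mathbb P}(b^c)\,|y|_2.$$
This proves (6.9) for (3.2).

For the scores (3.1), $\widehat\xi-y$ equals $\rho\psi^\bullet$ plus a regular array multiplied by $\sup_{\mathcal T}|\widehat\mu_b-\mu|$. This supremum is $O_{\mathbb P}(b^c)$ by Lemma 5 and (3.4). The term $\rho\psi^\bullet$ contributes at most $C|\rho|w^*$ to the left side of (6.9). By (6.2) and (3.4), $bw^*=O_{\mathbb P}(b^{1-1/q})$ and $\theta w^*=O_{\mathbb P}(b^\delta)$. So $|\rho|w^*=O_{\mathbb P}(b^c)$. ∎

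It remains to verify the condition on $B$ in Lemma 4(b) for $Q=Q^z$. Since $\varpi L\le C\ell^2$, the hypothesis of Theorem 3(ii) implies (3.5).

*Case 1: $\ell=O(1)$.* By (3.5), condition (2.5) holds. So $w^*=o_{\mathbb P}(1)$, and (6.5) and (6.7) give $Q^z-Y^z=o_{\mathbb P}(1)$ for all three choices of $z$.

*Case 2: $\ell\to\infty$, with $z=\mathbf 1$ or Rademacher.* By (6.6) and (6.8),
$$\sup_B|Q^z|\le\{\sqrt{1-\beta}+o_{\mathbb P}(1)\}A+3k_0\le(1-c)A\quad\text{whp}.$$

*Case 3: $\ell\to\infty$, with Gaussian $z$.* The hypothesis reads $\log\Lambda\le(1-\kappa)A^2/2+C$. Let $N_1$ be the number of observations with $w_{ij}>1/\ell$; all of them are flagged. Let $B_1\subset B$ be the union of the intervals $[t_{ij}-b,t_{ij}+b]$ over these observations. By (6.1), $\mathbb EN_1\le C\Lambda\ell^{2q}$.

Given $\mathcal F$, the process $Q^z$ is centered Gaussian with unit variance. By (6.8), (6.5), (T1) and Lemma 3(b), the conditional mean of $\sup|Q^z|$ over each of these intervals is at most $C$. Hence (T2) gives
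$$\sup_{B_1}|Q^z|\le\sqrt{2\log(N_1\vee1)}+O_{\mathbb P}(1)\le\{\sqrt{1-\kappa}+o_{\mathbb P}(1)\}A,$$
because $\log\ell=o(A^2)$.

On $B\setminus B_1$ we have $|\langle z,\zeta\rangle|\le C\max_{i,j}|z_i|w_{ij}\mathbb I\{w_{ij}\le1/\ell\}$. A term of this maximum can exceed $\epsilon\ell$ only if $|z_i|>\epsilon\ell^2$. Apply (6.1) with $k=0$ and $x=\epsilon D$ to $\Xi_{11}|z_1|\mathbb I\{|z_1|>\epsilon\ell^2\}$. The maximum exceeds $\epsilon\ell$ with probability at most
$$C\epsilon^{-q}\Lambda\,\mathbb E[|z_1|^q\mathbb I\{|z_1|>\epsilon\ell^2\}]\le C_\epsilon\exp(C\ell^2-\epsilon^2\ell^4/4)\to0.$$
By (6.6) and (6.8), $\sup_{B\setminus B_1}|Q^z|\le\{\sqrt{1-\beta}+o_{\mathbb P}(1)\}A$. This settles Case 3.

In each case $Q^z=O_{\mathbb P}(\ell)$, so Lemmas 4 and 6 give (3.6) and the first part of (3.8). The law of $M_{\mathcal T_b}$ is continuous by (T3). Hence, for each small $\epsilon>0$, $\widehat Q_{1-\alpha}$ lies whp between its quantiles of orders $1-\alpha\pm\epsilon$. The second part of (3.8) follows. ∎

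### 6.5 Proofs of the converse statements

**Lemma 7.** *Suppose that $m_\diamond D\to\infty$ and $\limsup\Lambda=\infty$, and fix $\epsilon\in(0,1)$. There are a subsequence $(n_k)$ and a symmetric law in $\mathcal E_q$ with the following property. At $n=n_k$, call $(i,j)$ outlying if $|\varepsilon_{ij}|\ge km_iD$. Then an outlying observation exists whp. If $m_i=m$ and $\Lambda\le n$, then whp at least $\Lambda^{1-\epsilon}/4$ subjects have one.*

*Proof.* Fix $0<c_0<\min(1,\sigma_\varepsilon^2)/4$. Choose $n_k$ so that $m_\diamond D\ge1$ and $\Lambda^{-\epsilon}\le c_0k^{-q-2}$. At $n=n_k$, let $i_0$ attain the maximum that defines $U$, and put $\bar m=m_{(i_0)}$. Maximality gives $m_{(i)}\ge\bar m(i/i_0)^{1/(q-1)}\ge\bar m\,i/i_0$ for $i\le i_0$. Hence
$$P_k:=\sum_{i\le i_0}m_{(i)}\ge i_0\bar m/2=U\bar m^q/2.$$

Set $x_k=k\bar mD\ge1$ and $p_k=\Lambda^{1-\epsilon}/P_k$. Then $p_kx_k^q\le2c_0k^{-2}$, so $\sum_kp_k\le\sum_kp_kx_k^2\le\sum_kp_kx_k^q\le4c_0$. Put mass $p_k/2$ at each of $\pm x_k$. Split the remaining mass equally between two points $\pm x_0$, chosen to make the variance $\sigma_\varepsilon^2$. This law belongs to $\mathcal E_q$.

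The probability that there is no outlying observation is at most $\exp(-p_kP_k)\to0$. If $m_i=m$ and $\Lambda\le n$, then $P_k=nm$ and $mp_k\le1$. Each subject then independently has an outlying observation with probability at least $mp_k/2=\Lambda^{1-\epsilon}/(2n)$. Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 1(ii).* This argument does not use (3.3). Let $W_n$ denote $\sup_{\mathcal T}|\Pi|$ or $\sup_{\mathcal T_b}|Z_b|$. At $t=t_{ij}$, both $\Pi(t)$ and $Z_b(t)$, when defined, are affine in $\varepsilon_{ij}$ with slope $K(0)/\{m_isv(t)\}$. Suppose that the errors are symmetric and that $(i,j)$ is selected using only their absolute values. Then $t_{ij}\in\mathcal T_b$ whp. Conditioning on everything but the sign of $\varepsilon_{ij}$ gives
$$\mathbb P\{W_n\ge c\ell|\varepsilon_{ij}|/(m_iD)\mid|\varepsilon_{ij}|\}\ge1/2-o(1), \tag{6.10}$$
with a deterministic $o(1)$. On the other hand, Lemma 2(b) and (T2) give
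$$\mathbb P(M_I\ge x\ell)\le\exp\{-(x-C)^2/2\},\qquad x>C. \tag{6.11}$$

If $m_\diamond D$ is bounded along a subsequence, take Laplace errors and a subject with $m_i=m_\diamond$. Along that subsequence, (6.10) gives $\liminf\mathbb P(W_n\ge x\ell)\ge e^{-Cx}/2$. For large fixed $x$ this exceeds the bound in (6.11).

Otherwise $m_\diamond D\to\infty$ and $\limsup\Lambda=\infty$. Take the law of Lemma 7 and an observation maximizing $|\varepsilon_{ij}|/m_i$. Along $(n_k)$ we get $\mathbb P(W_n\ge ck\ell)\ge1/2-o(1)$, whereas $\mathbb P(M_I\ge ck\ell)\to0$. ∎

*Proofs of Theorem 2(ii) and Theorem 3(iii).* Sufficiency in Theorem 2(ii) is contained in part (i). In the remaining statements $\limsup\Lambda=\infty$; for Theorem 3(iii) this follows from $\varpi L\to\infty$. We use the law and the subsequence of Lemma 7.

Every outlying observation is flagged. Call it *exposed* if $F_i\le k/2$ and no other flagged time lies within $b$ of $t_{ij}$. Given the errors, the probability that a specified outlying observation is not exposed, while at most $N_0$ observations are flagged, is at most
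$$\mathbb P(F_1>k/2)+CN_0b=o(1). \tag{6.12}$$

On $\Omega$, the time $t=t_{ij}$ of an exposed observation lies in $\mathcal T_b$. The only nonzero coordinate of $\zeta(t)$ is $\zeta_i(t)=K(0)e_{ij}/(m_is)$, and $|\zeta_i(t)|\ge K(0)k\ell/2$. Also $|y(t)|_2=|\zeta_i(t)|+O(1)$ and $Y^z=O_{\mathbb P}(\ell)$. Therefore, uniformly over exposed observations,
$$|Q^z(t_{ij})|\ge\{1-o(1)\}|z_i|-o_{\mathbb P}(1). \tag{6.13}$$

For Theorem 2(ii), the first outlying observation is exposed whp by (6.12). Taking $z=\mathbf 1$ in (6.13) and using Lemma 6 gives $\mathbb P(\sup_{\mathcal T_b}|\widehat Z_b|\le1/2)\to0$. By Lemma 2(d), (3.6) fails.

For Theorem 3(iii), choose $\epsilon$ with $(1-\epsilon)(1+\kappa)>1$. By (3.3) and $nb\ge1$, we have $\Lambda=o(n)$. Select the first outlying observation of each subject that has one. By Lemma 7, (6.12) and Markov's inequality, whp at least $\Lambda^{1-\epsilon}/8$ of the selected observations are exposed. Given $\mathcal F$, their multipliers are independent standard normal variables. Thus (6.13) and Lemma 6 give
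$$\sup_{\mathcal T_b}|\widehat G|\ge\{1-o_{\mathbb P}(1)\}\sqrt{2(1-\epsilon)\log\Lambda}\ge(1+c)A\quad\text{whp}.$$
It follows that $\widehat Q_{1-\alpha}\ge(1+c)A$ whp. By Theorem 2(i) and Lemma 2(c), $\sup_{\mathcal T_b}|\widehat Z_b|/A\to1$ in probability. The coverage probability therefore tends to one along $(n_k)$. ∎
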